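# A Short Regret Proof for Privacy Preserving Task Push, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Xiao, Wu, and Sun state that their PPAB scheme, which pushes $K$ of $M$ tasks per period under a privacy budget $\epsilon$, has regret $O(MK^3\epsilon^{-1}\ln(TK))$ over $T$ periods. We show that this is false for the scheme as printed, and we replace the analysis by one short counting lemma. Throughout, the optimal task set is unique, $\epsilon\le1$, and constants depend on the gaps. Under the noise tail estimate that the original proof assumes, the lemma recovers that proof's explicit bound, up to constants, with smaller powers of $K$. When the noise is instead added in standard doubling blocks, the scheme is $\epsilon$-differentially private and the lemma gives regret $O(MK\epsilon^{-1}\ln T)$, which implies the stated rate. For the printed scheme with noise drawn afresh in each period, it gives regret of order $\ln^2T$ or $\ln^3T$, according to how the noise formula is read. A two-task instance attains these powers.

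**Index Terms**—Spatial crowdsourcing, Combinatorial multi-armed bandit, Differential privacy, Regret analysis.

## 1 Introduction

A spatial crowdsourcing platform must learn which tasks workers tend to accept without disclosing what it observes. Xu *et al.* [1] model this as a Combinatorial Multi-armed Bandit (CMAB) with Differential Privacy (DP). Their Privacy Preserving Auction-based Bandit (PPAB) scheme ranks each task by its bid times a noisy Upper Confidence Bound (UCB). Their main performance result, [1, Theorem 2], is the regret bound $O(MK^3\epsilon^{-1}\ln(TK))$. A simpler proof faces three challenges.

First, the original proof compares whole sets of tasks. This requires auxiliary counters, a $2K$-fold sum over sample sizes, a three-way case split, and a balancing parameter.

Second, it assumes that the noise exceeds a bonus $\phi^t$ with probability at most $\delta$. The printed noise does not satisfy this in general, because it is proportional to $M$ while the bonus is not.

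Third, it sets $\delta=t^{-2(K+1)}$ and later treats $\log(4/\delta)$ as a constant, which drops a logarithm.

The last two difficulties cannot be removed by a better argument. **The theorem is false for the printed scheme, so we do not prove it in its literal form.** We prove the corrected statements below. All the upper bounds come from counting the periods in which a rarely sampled task is selected. This adapts the usual UCB argument [2]–[4], and it avoids both the machinery above and the exchange bijection of the matroid analysis [5].

With a unique optimal set, $\epsilon\le1$, and gap-dependent constants, the contributions are the following.

- **The original bound from the original premise.** If the noise obeys the tail estimate assumed in [1], or even a weaker one, the regret is $O(MK\ln(TK)+M\phi^T)$ (Theorem 2). The last explicit bound in the appendix of [1] has order $MK^3\ln(TK)+MK\phi^T$.
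- **The stated rate for a repaired scheme.** With the known device of doubling blocks [6]–[9], the whole run is $\epsilon$-DP and the regret is $O(MK\epsilon^{-1}\ln T)$, with no tail premise (Theorems 1 and 3).
- **The true growth in $T$ for the printed scheme.** With fresh noise, the regret is $O(M^2\epsilon^{-1}\ln^pT)$, where $p\in\{2,3\}$ depends on the reading of the noise formula. On one fixed instance it is $\Omega(\ln^pT)$, and it remains $\Omega(\ln^{3/2}T)$ however the noise is correlated over time (Theorem 4).

Sec. 2 fixes the model and Sec. 3 describes the two schemes. Sec. 4 contains the short proofs, and Sec. 5 evaluates the printed scheme. Secs. 6–8 cover earlier work, limitations, and conclusions. Theorem 4 is proved in the Appendix.

## 2 Model and Problem

### 2.1 System Overview

Let $1\le K<M$, $T\ge2$, and $0<\epsilon\le1$. We write $\log$ for the binary logarithm and $Lap(a)$ for a variable with density $e^{-|x|/a}/(2a)$.

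**Definition 1** (Tasks)**.** Task $i\in\{1,\dots,M\}$ has a fixed bid $b_i\in(0,\vartheta_{max}]$ and a popularity $\mu_i^t\in[0,1]$ in period $t$. The popularity vectors are i.i.d. over periods, with means $\mu_i$. All added noise is independent of them.

**Definition 2** (Platform)**.** The platform selects a set $\mathcal M^t$ in period $t$ and observes the popularity of its members. The set $\mathcal M^1$ contains all tasks. After period $t$, the platform computes indices $\widehat U_i^t$ and lets $\mathcal M^{t+1}$ be the $K$ tasks with the largest $b_i\widehat U_i^t$, breaking ties by label. We write $n_i^t$ for the number of selections of $i$ up to period $t$.

**Definition 3** (Staleness)**.** A task that has not been pushed for more than $D=T/\ln(T+2)$ periods receives an extra push. Extra pushes change neither counts nor indices.

As usual, the successive observations of task $i$ are regarded as the first terms of an i.i.d. sequence $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$.

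### 2.2 Security Model

**Definition 4** (DP [10])**.** A scheme is $\epsilon$-DP if replacing the popularity vector of one period changes the probability of any set of outputs by a factor of at most $e^\epsilon$. Here the output is the entire sequence of indices, pushed tasks, and per-completion prices.

### 2.3 Problem Formulation

Let $\mathcal M^*$ be the $K$-set that maximizes $\sum_i b_i\mu_i$, and let $\Delta_{min}$ be its lead over the next best $K$-set. Like the proof in [1], we need $\Delta_{min}>0$. Exchanging one task shows that

$$b_j\mu_j-b_i\mu_i\ge\Delta_{min}\qquad(j\in\mathcal M^*,\ i\notin\mathcal M^*).\tag{1}$$

Put $g=\Delta_{min}/\vartheta_{max}\in(0,1]$ and $\Delta_{max}=\max_{|S|=K}\big(\sum_{i\in\mathcal M^*}\mu_i-\sum_{i\in S}\mu_i\big)$. As in [1], the notation $O(\cdot)$ suppresses $g$ and $\Delta_{max}$.

The regret defined in [1] is

$$Rgt=\sum_{t=1}^T\mathbb E\Big[\sum_{i\in\mathcal M^*}\mu_i-\sum_{i\in\mathcal M^t}\mu_i^t\Big]+\Big\lfloor\frac{T-1}{D}\Big\rfloor\sum_{i\notin\mathcal M^*}\mu_i-\mathbb E[V],$$

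where $V\ge0$ is the popularity collected by extra pushes. Call $t\in\{1,\dots,T-1\}$ a *mistake* if $\mathcal M^{t+1}\ne\mathcal M^*$, and let $W$ be the number of mistakes. The first period contributes at most zero, and $\mathcal M^t$ is independent of the popularity vector of period $t$. Hence

$$Rgt\le\Delta_{max}\,\mathbb E[W]+M\ln(T+2).\tag{2}$$

It therefore suffices to bound $\mathbb E[W]$.

## 3 Scheme Design

### 3.1 The Printed Scheme

Let $\overline U_i^t$ be the sum of the first $n_i^t$ observations of task $i$, and let $s_t=\sum_in_i^t=M+K(t-1)$. PPAB uses the index

$$\widehat U_i^t=\frac{\overline U_i^t}{n_i^t}+\varphi_i^t+\frac{Z_i^t+\phi^t}{n_i^t},\qquad\varphi_i^t=\sqrt{\frac{(K+1)\ln s_t}{n_i^t}}.\tag{3}$$

Its noise and bonus are

$$Z_i^t=(\varrho^t-1)\,Lap\Big(\frac{2M\lfloor\log t\rfloor}{\epsilon}\Big)+Lap\Big(\frac{2M}{\epsilon}\Big),\qquad\phi^t=\frac{2\sqrt2}{\epsilon}\log\frac4\delta\,(\log t+1),\tag{4}$$

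where $\varrho^t$ counts the ones in the binary expansion of $t$.

The first term of $Z_i^t$ can mean a sum of $\varrho^t-1$ independent variables or a multiple of one variable. We label these readings $p=2$ and $p=3$, respectively. The parameter $\delta$ is a fixed number in $(0,1)$ in Algorithm 1 of [1], and it is $t^{-2(K+1)}$ in the appendix of [1]. We allow all four combinations.

### 3.2 The Block Scheme

Block-PPAB changes only the index, following [6]–[9]. While $n_i^t=1$, set $\widehat U_i^t=1$. When the count of task $i$ reaches $2m$, for $m=1,2,4,\dots$, use fresh noise to compute

$$S_{i,m}=X_{i,m+1}+\dots+X_{i,2m}+Lap(K/\epsilon).$$

While $2m\le n_i^t<4m$, set

$$\widehat U_i^t=\max\Big\{\frac{S_{i,m}}m,0\Big\}+c_m,\qquad c_m=\sqrt{\frac{\ln T}{m}}+\frac{2K\ln T}{\epsilon m}.\tag{5}$$

The horizon $T$ is already an input of PPAB. The payment rule of [1] is kept. It depends only on bids and indices, and it is well defined because these indices are positive.

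## 4 Performance Analysis

### 4.1 Security Analysis

**Theorem 1.** *Block-PPAB is $\epsilon$-DP.*

*Proof.* The output is a function of the list of values $S_{i,m}$, ordered by period and then by label. Fix such a list. Its earlier values determine the selections, and hence which popularity entries form the next block. The density of the list is therefore the product over blocks of

$$\frac{\epsilon}{2K}\exp\Big(-\frac{\epsilon}{K}\,\big|S_{i,m}-X_{i,m+1}-\dots-X_{i,2m}\big|\Big).$$

Period 1 enters no block. Any later period enters at most $K$ blocks, and replacing its vector moves each of their sums by at most 1. So the density changes by a factor of at most $e^\epsilon$. □

### 4.2 Regret Analysis

Fix a number $\ell\ge0$, and call task $i$ *young* at $t$ if $n_i^t\le\ell$. For $t<T$, define two events.

- $Q_t$: the set $\mathcal M^{t+1}$ contains a task that is young at $t$.
- $G_t$: every task that is not young at $t$ satisfies $|\widehat U_i^t-\mu_i|<g/2$.

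**Lemma 1.** *For arbitrary indices:*

*(a) At most $M\ell$ of the events $Q_t$ occur.*

*(b) If $G_t$ holds and $\mathcal M^{t+1}$ omits some $j\in\mathcal M^*$ with $\widehat U_j^t>\mu_j-g/2$, then $Q_t$ holds.*

*Proof.* (a) Counts start at 1 and rise with each selection, so each task is selected at most $\ell$ times while young.

(b) Since $j$ is omitted, some $i\notin\mathcal M^*$ is selected. By the selection rule and (1),

$$b_i\widehat U_i^t\ge b_j\widehat U_j^t>b_j\mu_j-\tfrac12\Delta_{min}\ge b_i\mu_i+\tfrac12\Delta_{min}\ge b_i(\mu_i+g/2).$$

By $G_t$, task $i$ is young. □

Call $t$ *clean* if $G_t$ holds and $\widehat U_i^t\ge\mu_i$ for all $i$. A mistake at a clean $t$ implies $Q_t$, so

$$\mathbb E[W]\le M\ell+\sum_{t<T}\Pr\{t\text{ is not clean}\}.\tag{6}$$

The only outside result needed in this section is Hoeffding's inequality [11]: the average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2nx^2}$.

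We begin with the premise of the original proof, $\Pr\{|Z_i^t|\ge\phi^t\}\le t^{-2(K+1)}$, in a weakened form. Write

$$\ell(B)=\frac{64(K+1)\ln s_T}{g^2}+\frac{8B}{g}.$$

**Theorem 2.** *Use the index (3) with any noise and any nonnegative, nondecreasing numbers $\phi^t$ such that $\Pr\{|Z_i^t|>\phi^t\}\le t^{-2}$ for all $i$ and $t$. Then*

$$Rgt\le\Delta_{max}\big(M\ell(\phi^T)+2M+2\big)+M\ln(T+2),$$

*and $Rgt=O(MK\ln(TK)+M\phi^T)$.*

*Proof.* Let $H_t$ be the event that $|\overline U_i^t/n_i^t-\mu_i|\le\varphi_i^t$ for all $i$. Apply Hoeffding's inequality to each task and each of its $t$ possible counts. Since $s_t\ge\max\{M,t+1\}$,

$$\sum_t\Pr(H_t^c)\le\sum_t2Mt\,s_t^{-2(K+1)}\le\sum_{t\ge1}\frac{2}{(t+1)^2}<2.\tag{7}$$

Suppose that $H_t$ holds, that $|Z_i^t|\le B$ and $\phi^t\le B$, and that $n_i^t>\ell(B)$. Then

$$|\widehat U_i^t-\mu_i|\le2\varphi_i^t+\frac{2B}{n_i^t}<\frac g4+\frac g4.\tag{8}$$

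Take $B=\phi^T$ and $\ell=\ell(B)$. If $H_t$ holds and all $|Z_i^t|\le\phi^t$, then (8) gives $G_t$ and (3) gives $\widehat U_i^t\ge\mu_i$, so $t$ is clean. By (6) and (7),

$$\mathbb E[W]\le M\ell+2+M\sum_tt^{-2}\le M\ell+2+2M.$$

Now apply (2). For the order bound, note that $s_T\le2KT$ when $T\ge M$, and $W<M$ otherwise. □

With the bonus in (4) and fixed $\delta$, Theorem 2 gives $O(M(K+\epsilon^{-1})\ln(TK))$, which is within the rate stated in [1]. However, the printed noise need not satisfy the premise. When $t$ is a power of two,

$$\Pr\{|Z_i^t|>\phi^t\}=\exp\big(-\epsilon\phi^t/(2M)\big),$$

which tends to 1 as $M$ grows. The block scheme needs no such premise.

**Theorem 3.** *Block-PPAB satisfies*

$$Rgt\le\Delta_{max}M\Big(\frac{256\ln T}{g^2}+\frac{64K\ln T}{\epsilon g}+3\Big)+M\ln(T+2)=O(MK\epsilon^{-1}\ln T).$$

*In particular, its regret is $O(MK^3\epsilon^{-1}\ln(TK))$.*

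*Proof.* Hoeffding's inequality and the Laplace tail give

$$\Pr\{|S_{i,m}/m-\mu_i|>c_m\}\le2T^{-2}+T^{-2}.$$

There are at most $MT$ possible blocks. So, except with probability $3M/T$, every index of the form (5) lies in $[\mu_i,\mu_i+2c_m]$. The initial index 1 is also at least $\mu_i$.

Take $\ell=256\ln T/g^2+64K\ln T/(\epsilon g)$, which exceeds 1. A task that is not young uses a block with $m>\ell/4$, and then $2c_m<g/4+g/4$. Thus every $t$ is clean, except with probability $3M/T$. By (6), $\mathbb E[W]\le M\ell+3M$. Now apply (2). □

## 5 Performance Evaluation

We evaluate the printed scheme analytically. The *two-task instance* has $M=2$, $K=1$, and $b_1=b_2=1$. Every worker accepts task 1 and rejects task 2, so $\mu_1^t=1$ and $\mu_2^t=0$ for all $t$. The noise is *fresh* if the variables $Z_i^t$ are mutually independent.

**Theorem 4.** *Consider PPAB as given by (3) and (4), with either reading $p\in\{2,3\}$ and either choice of $\delta$. Constants may depend on $\delta$ when it is fixed.*

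*(a) With fresh noise, $Rgt=O(M^2\epsilon^{-1}\ln^pT)$.*

*(b) With fresh noise and fixed $\epsilon$, the two-task instance has $Rgt=\Omega(\ln^pT)$ as $T\to\infty$.*

*(c) If each $Z_i^t$ has the law (4), with arbitrary dependence among these variables, then for fixed $\epsilon$ the two-task instance has $Rgt=\Omega(\ln^{3/2}T)$.*

*Consequently, [1, Theorem 2] fails under each of these readings.*

*Proof Sketch:* A young optimal task receives nonnegative noise with probability $1/2$. So Lemma 1 still applies, at the cost of a factor of 2, even if the bonus does not cover the noise. Conversely, large noise values keep forcing the selection of task 2 until its count is comparable to them. The Appendix gives the full proof.

## 6 Related Work

The closest earlier work falls into three groups.

**UCB and CMAB analysis:** Bounding the pulls made before a confidence interval becomes narrow is due to Auer *et al.* [2]. Presentations through one good event appear in [3] and [4]. Our proof of Theorem 2 is this standard argument applied to one exchanged pair of tasks, and we claim no new principle for it. Comparing individual arms within a set is the approach of Kveton *et al.* [5]. They use an exchange bijection, a threshold for each pair of arms, and a summation over ordered gaps, and they obtain sharper gap dependence for all matroids. The bound sought in [1] needs none of these three steps.

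**Private bandits:** The noise (4) is modeled on the hybrid counter of Chan *et al.* [12], and the bonus appears in Tossou and Dimitrakakis [13]. Adding noise once to each of a growing sequence of disjoint blocks is due to Sajed and Sheffet [6] and, for UCB, to Hu *et al.* [7] and Azize and Basu [8]. Chandak *et al.* [9] already obtain logarithmic regret for private matroid bandits, and theirs is the closest result to Theorems 1 and 3. Those two theorems carry the known design over to bids and staleness, with a short proof.

**Randomized indices:** Theorem 4(a) borrows an idea from the analysis of Thompson sampling by Agrawal and Goyal [14]: optimism with constant probability forces plays of under-sampled arms. Here the symmetry of the privacy noise supplies that probability. We know of no earlier correction of [1].

## 7 Discussion

First, Theorem 3 concerns a modified index. By Theorem 4, some modification is necessary to reach a logarithmic rate.

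Second, we keep the coarse gap dependence $\Delta_{max}/g^2$ of [1], which is part of why the proofs are short. Theorem 4 determines the power of $\ln T$ for fresh noise. It does not claim the best dependence on $M$, or a matching upper bound for correlated noise.

Finally, bids are held fixed, as in the regret analysis of [1]. We do not re-examine that paper's privacy theorem or its economic properties.

## 8 Conclusion

One exchange inequality and one count replace the original regret analysis of PPAB. They give the original explicit bound under its tail premise, and they give the stated logarithmic rate for a private block version of the scheme. The printed scheme does not attain that rate. With fresh noise, its regret is at most of order $\ln^2T$ or $\ln^3T$, depending on the reading, and these orders are attained.

# APPENDIX

We prove the three parts of Theorem 4 in order.

## A.1 Upper Bound

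For $t\le T$, the noise $Z_i^t$ is distributed as a sum of at most $\log T+1$ independent Laplace variables, each of scale at most $\sigma=2M(\log T)^{p-1}/\epsilon$. Each such variable $\xi$ has $\mathbb E[e^{\pm\xi/(2\sigma)}]\le4/3<2$, so $\mathbb E[e^{\pm Z_i^t/(2\sigma)}]\le2T$. Put $B=\max\{\phi^T,6\sigma\ln T\}$. Markov's inequality gives

$$\Pr\{|Z_i^t|>B\}\le4T^{-2}.\tag{9}$$

For either choice of $\delta$, the bonus is nondecreasing and $\phi^T=O(K\epsilon^{-1}\ln^2T)$. Hence $B=O(M\epsilon^{-1}\ln^pT)$.

Take $\ell=\ell(B)$ and $\Gamma_t=H_t\cap\{\max_i|Z_i^t|\le B\}$. The estimates (7) and (8) did not use the premise of Theorem 2. Together with (9), they show that $\Gamma_t\subseteq G_t$ and $\sum_{t<T}\Pr(\Gamma_t^c)\le2+2M$.

Let $E_t$ be the event that some task of $\mathcal M^*$ is young at $t$, and let $j_t$ be the first such task. Both depend only on the counts $n_i^t$, which are fixed before the noise of period $t$ is drawn. That noise is fresh, continuous, and symmetric, so

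$$\Pr(E_t)=2\Pr(E_t,\ Z_{j_t}^t\ge0).$$

On $\Gamma_t$, each of the following two disjoint events implies $Q_t$.

- *$E_t$ holds and $Z_{j_t}^t\ge0$.* Then $\widehat U_{j_t}^t\ge\mu_{j_t}$ by $H_t$. Either the young task $j_t$ is selected, or Lemma 1(b) applies to it.
- *$E_t$ fails and $t$ is a mistake.* Some optimal task is omitted, and it is not young. By $G_t$, Lemma 1(b) applies to it.

Therefore

$$\Pr\{t\text{ is a mistake}\}\le2\Pr(E_t,\ Z_{j_t}^t\ge0)+\Pr(E_t^c,\ t\text{ is a mistake})\le2\Pr(Q_t)+2\Pr(\Gamma_t^c).$$

Summing over $t$ and using Lemma 1(a) gives $\mathbb E[W]\le2M\ell(B)+4M+4$. If $T\ge M$, then $s_T\le2T^2$, and otherwise $W<M$. Part (a) follows from (2). □

## A.2 Lower Bound for Fresh Noise

In the two-task instance, $W=n_2^T-1$. Task 1 receives at most $T/D$ extra pushes, so

$$Rgt\ge\mathbb E[n_2^T]-1-\ln(T+2).\tag{10}$$

Let $T$ be large, and let $r$ be the largest integer with $2^{4r+1}\le T$. Thus $r=\Theta(\ln T)$. Let $I$ be the set of integers $t\in[2^{4r},2^{4r+1})$ with $\varrho^t-1=r$. Then $|I|=\binom{4r}{r}\ge4^r$, and $T/32<t<T$ for each $t\in I$. On $I$, the first Laplace scale in (4) equals $16r/\epsilon$.

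Let $h=r^a/\epsilon$, where the exponent $a\in\{3/2,2,3\}$ is chosen below. Call $t\in I$ a *spike* if $Z_2^t\ge4h$. Let $F$ be the event that $|Z_1^t|\le B$ for all $t<T$. By (9), $\Pr(F)\ge1-4/T$.

*Claim: for large $T$, if $F$ holds and there are more than $h$ spikes, then $n_2^T>h$.*

Suppose instead that $n_2^T\le h$. For $t\in I$ we have $n_1^t=t+1-n_2^t\ge T/32-h$. Since $B$ and $h$ are polylogarithmic in $T$,

$$\widehat U_1^t\le1+\sqrt{\frac{2\ln(T+1)}{n_1^t}}+\frac{2B}{n_1^t}<2.$$

At a spike, $\widehat U_2^t\ge Z_2^t/n_2^t\ge4$. So task 2 is selected after every spike, and thus more than $h$ times. This contradiction proves the claim.

Now take $a=p$, and put $q=\Pr\{Lap(16r/\epsilon)\ge4r/\epsilon\}=\frac12e^{-1/4}$. Note that $4q>3/2$. For $t\in I$, the first term of $Z_2^t$ is at least $4h$ with probability at least $q^r$:

- For $p=2$, it suffices that all $r$ summands are at least $4r/\epsilon$.
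- For $p=3$, it suffices that the single variable is at least $4r^2/\epsilon$. This has probability $\frac12e^{-r/4}\ge q^r$.

The second term is independently nonnegative with probability $1/2$. With fresh noise, the number of spikes is therefore binomial with mean at least $\frac12(4q)^r\ge\frac12(3/2)^r$. Its variance is at most its mean, while $h$ is polynomial in $r$. By Chebyshev's inequality, there are more than $h$ spikes with probability tending to 1. The claim and (10) give

$$Rgt\ge(1-o(1))\,r^p/\epsilon-1-\ln(T+2)=\Omega(\ln^pT).$$

This proves part (b). □

## A.3 Lower Bound for Correlated Noise

The estimates (9) and (10), the bound on $\Pr(F)$, and the claim use no independence among the $Z_i^t$. Take $a=3/2$. Every $t\in I$ is a spike with the same probability, and we compute its limit as $r\to\infty$.

- For $p=2$, the first term of $Z_2^t$ has standard deviation $16\sqrt2\,h$, and the second term is negligible on this scale. By the central limit theorem, the limit is $\Pr\{N(0,1)\ge1/(4\sqrt2)\}>0.4$.
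- For $p=3$, the first term is Laplace with scale $16r^2/\epsilon$, and $h=o(r^2/\epsilon)$. The limit is $1/2$.

So for large $T$, the fraction $f\in[0,1]$ of spikes in $I$ has mean at least $1/3$. Since $\mathbb E[f]\le1/6+\Pr\{f\ge1/6\}$, there are at least $4^r/6>h$ spikes with probability at least $1/6$. The claim and (10) give

$$Rgt\ge(1/6-4/T)\,r^{3/2}/\epsilon-1-\ln(T+2)=\Omega(\ln^{3/2}T).$$

This proves part (c). □
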